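# The Limit of Data Aggregation: Sharp Off-Diagonal Ranks of $\ell_1$ Kernel Matrices over All Permutations of Random Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical solvers for Gaussian process (GP) regression permute the data to lower the rank of off-diagonal blocks. We determine how much any permutation can achieve for the exponential kernel with $\ell_1$ distance, on $n$ independent uniform nodes in a cube of fixed dimension $d\ge2$. Rank is measured at spectral tolerance $n/N^2$, where $N\to\infty$ and $N\le n/(\log n)^{d+9}$. For a split in fixed proportions $\mu:1-\mu$, the unpermuted block has rank of order $N\log^{d-1}N$. We prove that the minimum over all such splits is almost surely $(\kappa(\mu)+o(1))N\log^{d-2}N$. The constant $\kappa(\mu)$ solves a finite-dimensional problem about influences of Boolean functions. One threshold per coordinate suffices to attain it, and for bisections a single median cut does. The first split of the GP-HMAT solver has the optimal order but a strictly larger constant.

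**Key words.** Gaussian process, hierarchical matrices, matrix partitioning, numerical rank, tensor product kernels

**AMS subject classifications.** 65F55, 15A18, 60G15, 49J45

## 1. Introduction

### 1.1. Motivation and background

GP regression with $n$ observations requires linear solves and determinants with $A+\sigma^2\mathrm{Id}$, where $A$ is a dense kernel matrix and $\sigma^2$ is the noise variance. Hierarchical off-diagonal low-rank (HODLR) solvers [1, 2, 3] choose an index set $I$, compress the block $A(I,I^c)$, and recurse on the diagonal blocks. Their cost depends on the ranks of the compressed blocks, and therefore on the choice of $I$.

In the GP-HMAT solver of Keshavarzzadeh, Zhe, Kirby and Narayan [1], a routine called `permute` sorts the first row of $A$ and takes the leading indices as $I$. In their experiments this lowers the rank for two Euclidean kernels, but has no visible effect for a kernel built on the $\ell_1$ distance. They suggest that rank reduction may be impossible for that kernel, and they propose direct optimization of the partition as a research direction. They give no formula for the kernel, so we take the standard one, with fixed inverse length scales $a_i>0$:
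$$
k(x,y)=\exp\Big(-\sum_{i=1}^d a_i|x_i-y_i|\Big). \tag{1.1}
$$
We solve the partitioning problem for (1.1) asymptotically. Three lines of earlier work are relevant.

**Reordering.** The effect of clustering on off-diagonal ranks is studied experimentally in [1, 4, 5]. These works compare particular orderings and do not bound the best one.

**Rank of a prescribed block.** Upper bounds for neighboring boxes are proved in [6, 7] for kernels that are analytic off the diagonal. Singular value asymptotics across a fixed smooth interface go back to Laptev and Grubb in the pseudodifferential setting [8]. The kernel (1.1) belongs to neither class, because it is singular on every hyperplane $x_i=y_i$.

**Tensor product kernels.** The eigenvalue asymptotics of the whole operator are known [9]. They give an upper bound of order $N\log^{d-1}N$ for every block. We know of no earlier sharp lower bound for (1.1) that holds over all partitions.

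### 1.2. Contributions of this paper

Take independent uniform nodes in $[0,1]^d$, a fixed proportion $\#I=\lfloor\mu n\rfloor$, and the tolerance $n/N^2$ in the range (2.1). We prove the following almost sure asymptotics.

| Choice of $I$ | Numerical rank of $A(I,I^c)$ |
|---|---|
| no permutation | $c_0(\mu(1-\mu))^{1/4}\,N\log^{d-1}N$ |
| `permute` | $W(B)\,N\log^{d-2}N$, with $\kappa(\mu)<W(B)<\infty$ |
| best of all subsets | $\kappa(\mu)\,N\log^{d-2}N$, with $\kappa(\mu)>0$ |

The last line, Theorem 4.4, is the main result. Permutation does help for this kernel, but by exactly one logarithm, and `permute` can be improved by a constant factor and no more. At a fixed noise level $\sigma^2$ as tolerance, every such split needs rank at least of order $\sqrt n\log^{d-2}n$.

The difficulty is that $I$ may depend on the nodes in any way. We show that a split of near-optimal order must converge to a subset of the cube. We then bound its rank using test vectors that do not depend on the split.

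The scheme of compactness, lower estimate and recovery is that of $\Gamma$-convergence, used for graph cuts on random points in [10]. The limiting functional $P$ below is a total $h$-influence in the sense of Keller [11]. We also use a special case of the Garsia–Rodemich inequality [12], the Efron–Stein inequality [13], and a Lévy–Ciesielski expansion with Alpert-type wavelets [14].

**Limitations of the approach.** The results are asymptotic, with no rate, for fixed dimension and length scales. They concern spectral-norm compression of blocks, and not prediction error or other algorithms. For instance, products with $A$ can be computed in nearly linear time by other means [15].

The paper is organized as follows. **Matrix partitioning:** Section 2 defines the limiting problem. **Low-rank approximation:** Section 3 gives the kernel expansions and upper estimates. **Arbitrary permutations:** Section 4 proves the main results. Section 5 applies them to GP-HMAT, and the lemmas are proved in the Appendix.

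## 2. Matrix partitioning

### 2.1. Notation and setup

Let $d\ge2$, let $X_1,X_2,\dots$ be independent and uniform in $D=[0,1]^d$, and put $\bar A=A/n=[k(X_s,X_t)/n]_{s,t\le n}$. Fix a deterministic sequence $N=N_n$ with
$$
N\to\infty,\qquad N\le n/(\log n)^{d+9},\qquad\text{and set}\qquad \varepsilon=N^{-2},\quad R=N\log^{d-2}N. \tag{2.1}
$$
This allows $\varepsilon=n^{-b}$ for every $0<b<2$.

We write $s_j(B)$ for singular values and $r(B;t)=\#\{j:s_j(B)>t\}$. This is the least rank of an approximation with spectral error at most $t$, so
$$r(B+B';t+t')\le r(B;t)+r(B';t').$$
The quantity of interest is
$$
r(I)=r\big(\bar A(I,I^c);\varepsilon\big).
$$
Let $Z_I$ be diagonal, with entries $1$ on $I$ and $-1$ on $I^c$. The commutator $[Z_I,\bar A]=Z_I\bar A-\bar AZ_I$ satisfies
$$
r([Z_I,\bar A];2t)=2\,r(\bar A(I,I^c);t). \tag{2.2}
$$
We write $B\simeq B'$ if $B-B'$ is a matrix of norm $o(\varepsilon)$ plus one of rank $o(R)$.

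For $S\subset D$, let $|S|$ be its volume, $I_S=\{s\le n:X_s\in S\}$ and $Z_S=Z_{I_S}$. A *grid set* is a union of cubes of a uniform grid of mesh $\delta=1/m$. The section of $S$ along the line in direction $i$ whose other coordinates are $x'\in[0,1]^{d-1}$ is denoted by $S_{i,x'}\subset[0,1]$.

### 2.2. The limiting problem

Let $K$ be the integral operator of $k$ on $D$, and $K_i$ that of $k_i(u,v)=e^{-a_i|u-v|}$ on $[0,1]$. For $E\subset[0,1]$ put $T_{i,E}=1_EK_i1_{E^c}$. Define
$$
c_i=\frac1{(d-2)!}\prod_{l\ne i}\frac{\sqrt{2a_l}}{\pi},\qquad g_i(p)=\frac{1-e^{-2a_ip}}{2a_i},\qquad h_i(p)=c_i\big(g_i(p)g_i(1-p)\big)^{1/4},
$$
$$
W(S)=\sum_{i=1}^d c_i\int\sum_j s_j(T_{i,S_{i,x'}})^{1/2}\,dx',\qquad P(S)=\sum_{i=1}^d\int h_i(|S_{i,x'}|)\,dx'.
$$

A *threshold set* has the form $\{x:F(1_{x_1\le p_1},\dots,1_{x_d\le p_d})=1\}$, where $F:\{0,1\}^d\to\{0,1\}$ and $p\in[0,1]^d$. Regard the bits as independent, with means $p_i$. Let $\mathrm{Inf}_i(F;p)$ be the probability that flipping bit $i$ changes $F$. The least value of $P$ on threshold sets of volume $\mu$ is
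$$
\kappa(\mu)=\min\Big\{\sum_{i=1}^d h_i(p_i)\,\mathrm{Inf}_i(F;p)\ :\ \Pr(F=1)=\mu\Big\}. \tag{2.3}
$$

**Lemma 2.1.** *Let $S\subset D$ be measurable, with $|S|=\mu\in(0,1)$.*

*(a) $W(S)\ge P(S)$, with equality for threshold sets. For convex $S$, $W(S)\le2\sum_ih_i(\mu)$.*

*(b) $P(S)\ge\kappa(\mu)$. The inequality is strict if $S=\{x\in D:\sum_ia_i|x_i-y_i|\le\varrho\}$ for some $y$ and $\varrho$.*

*(c) $\kappa(\mu)\ge4\mu(1-\mu)\kappa(1/2)$ and $\kappa(1/2)=\min_ih_i(1/2)$. This minimum is attained where $a_i$ is largest.*

*Proof.* See A.1.

## 3. Low-rank approximation of the kernel

### 3.1. Sampling and a multiscale expansion

The *sample matrix* $[f]$ of a finite or countable family $f=(f_\alpha)$ of functions has entries $n^{-1/2}f_\alpha(X_s)$.

**Lemma 3.1.** *For each $n$, let $f$ be a deterministic family whose Gram matrix in $L^2(D)$ has norm $O(1)$, and assume $\sup_x\sum_\alpha|f_\alpha(x)|^2=O(N\log^{d-1}N)$. Almost surely, $[f]^*[f]$ differs from the Gram matrix by $o(\log^{-4}n)$ in norm.*

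*Proof.* See A.2.

We take all auxiliary parameters rational, so Lemma 3.1 is used only countably many times. We fix a node sequence for which all these applications hold. We also assume that it is equidistributed and has distinct irrational coordinates. All of this has probability one, and **the remaining arguments are deterministic**.

Applying the lemma to $\varepsilon^{-1/2}f$ gives a bound that we use repeatedly:

> **(T)** If the kernel $\sum_\alpha f_\alpha(x)\overline{f_\alpha(y)}$ has operator norm at most $\theta\varepsilon$ and diagonal $O(N^{-1}\log^{d-1}N)$, then its matrix $[f][f]^*$ has norm at most $(\theta+o(1))\varepsilon$.

A *dyadic box* is a product of dyadic intervals, and its *shape* is its list of side lengths. There are $O((l+1)^{d-1})$ shapes of volume $2^{-l}$. Of these, $O((l+1)^{d-2})$ have a prescribed longest side length.

**Lemma 3.2.** *We have $k(x,y)=\sum_\beta\psi_\beta(x)\psi_\beta(y)$, where $\psi_\beta$ is supported in a dyadic box $B_\beta$. Each box occurs at most $5^d$ times, $|\psi_\beta|^2\le C|B_\beta|$, and the family $(\psi_\beta/|B_\beta|)$ has a bounded Gram matrix.*

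*Proof.* See A.3.

Consequently, for $L\ge2$ there are $O(L\log^{d-1}L)$ terms with $|B_\beta|\ge1/L$. The other terms form a kernel with operator norm $O(L^{-2})$ and diagonal $O(L^{-1}\log^{d-1}L)$.

**Lemma 3.3.** *If $u$ satisfies the hypotheses of Lemma 3.1, then $\bar A[u]\simeq[Ku]$.*

*Proof.* See A.4.

### 3.2. A cellwise Fourier expansion

Divide $[0,1]$ into cells $J$ of length $\delta=1/m$. For $j\in\mathbb Z$ put
$$
e_{J,j}(u)=\delta^{-1/2}1_J(u)e^{2\pi\mathrm iju/\delta},\qquad\lambda_i(j)=\frac{2a_i}{a_i^2+4\pi^2j^2/\delta^2},
$$
and let $G_i(u,v)=\sum_{J,j}\lambda_i(j)e_{J,j}(u)\overline{e_{J,j}(v)}$.

Within a cell, $G_i$ is the $\delta$-periodization of $k_i$, which equals $k_i+2\cosh(a_i(u-v))/(e^{a_i\delta}-1)$. Between two different cells, $G_i=0$ and $k_i$ has rank one. Hence $F_i=k_i-G_i$ is a finite sum of products $f(u)\tilde f(v)$ of bounded functions, and
$$
k=\sum_{V\subset\{1,\dots,d\}}k_V,\qquad k_V=\prod_{i\in V}F_i\prod_{i\notin V}G_i. \tag{3.1}
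$$
Let $\bar A_V=[k_V(X_s,X_t)/n]$. For a set $Q$ of coordinates, write $\lambda_Q(\eta)=\prod_{l\in Q}\lambda_l(\eta_l)$. We write $\lambda_{-i}$ when $Q$ omits only $i$, and $\lambda$ when it omits nothing.

**Lemma 3.4.** *Fix $\delta$ and $t>0$.*

*(a) If $q=\#Q\ge1$, then*
$$
\#\{\eta\in\mathbb Z^Q:\lambda_Q(\eta)>t\varepsilon\}\sim t^{-1/2}\,\frac{N\log^{q-1}N}{(q-1)!}\prod_{l\in Q}\frac{\delta\sqrt{2a_l}}\pi .
$$
*For $\lambda_{-i}$ this is $t^{-1/2}\delta^{d-1}c_iR$, and only $o(R)$ of these $\eta$ have $\min_l|\eta_l|<\log N$.*

*(b) $r(\bar A_V;t\varepsilon)$ is $O(R)$ if $\#V=1$, and $o(R)$ if $\#V\ge2$.*

*Proof.* See A.5.

Take $\delta=1$. Let $\Phi$ be the sample matrix of the functions $e^{2\pi\mathrm i\eta\cdot x}$ with $\lambda(\eta)>\theta\varepsilon$, and let $\Delta=\operatorname{diag}(\lambda(\eta))$. Lemmas 3.1 and 3.4 and (T) give, for large $n$,
$$
\Phi^*\Phi=\mathrm{Id}+o(1),\qquad r(\bar A-\Phi\Delta\Phi^*;3\theta\varepsilon)=O(R). \tag{3.2}
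$$

For general $\delta$, a *tube in direction $i$* is the product of $[0,1]$ in coordinate $i$ with cells $J_l$ in the other coordinates. Attach to each tube a fixed finite orthonormal set of bounded functions $f\in L^2[0,1]$. For fixed $t>0$, a *line system* consists of the functions
$$
f(x_i)\prod_{l\ne i}e_{J_l,\eta_l}(x_l),\qquad\lambda_{-i}(\eta)>t\varepsilon,\quad\min_l|\eta_l|\ge\log N, \tag{3.3}
$$
over all directions and tubes.

**Lemma 3.5.** *The sample matrix $U$ of a line system satisfies $U^*U=\mathrm{Id}+o(1)$.*

*Proof.* See A.6.

### 3.3. Upper estimates

**Lemma 3.6.** *For a grid set $S$ and $t>0$,*
$$\limsup\, r(\bar A(I_S,I_S^c);t\varepsilon)/R\le t^{-1/2}W(S).$$

*Proof.* See A.7.

Call $S$ *$b$-regular* if, for every $t>0$, the points of $D$ within distance $t$ of its relative boundary have volume at most $bt$. Convex sets and threshold sets are $b$-regular, with $b$ depending only on $d$.

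**Lemma 3.7.** *Given $b,\theta>0$, there is $\rho>0$ with the following property. For large $n$, any two $b$-regular sets with $\#(I_S\triangle I_{S'})\le\rho n$ satisfy*
$$r([Z_S-Z_{S'},\bar A];\theta\varepsilon)\le\theta R.$$

*Proof.* See A.8.

## 4. Rank estimates for arbitrary permutations

We write $I_n\to S$ if the measures that put mass $1/n$ at each $X_s$, $s\in I_n$, converge weakly to $1_S\,dx$. In that case $\#(I_n\triangle I_{S'})/n\to|S\triangle S'|$ for every grid set $S'$. All statements in this section also hold along subsequences.

### 4.1. Compactness

**Proposition 4.1.** *If $r(I_n)=O(R)$, then a subsequence of $I_n$ converges to a measurable set.*

*Proof.* Let $Z=Z_{I_n}$. Along a subsequence, the signed measures with mass $Z_{ss}/n$ at $X_s$ converge weakly to $z\,dx$, where $|z|\le1$. In particular,
$$
\hat z_n(\xi):=\frac1n\sum_sZ_{ss}e^{-2\pi\mathrm i\xi\cdot X_s}\to\hat z(\xi)\qquad(\xi\in\mathbb Z^d).
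$$
It suffices to prove $\|z\|_{L^2}=1$, since then $z=\pm1$ almost everywhere.

Use (3.2) with $\theta=1$ and frequency set $\Lambda=\{\lambda>\varepsilon\}$. By (2.2), there is $C_0$ such that
$$r([Z,\Phi\Delta\Phi^*];8\varepsilon)\le C_0R.$$
For integers $L,M\ge1$, let
$$\Lambda_i=\{\eta:|\eta_i|\le M,\ \lambda(\eta)>L\varepsilon\}.$$
Let $E_i$ select the columns in $\Lambda_i$, and let $\Pi$ be the orthogonal projector onto the range of $\Phi$. Then
$$
(\mathrm{Id}-\Pi)Z\Phi E_i=(\mathrm{Id}-\Pi)\,[Z,\Phi\Delta\Phi^*]\;\Phi(\Phi^*\Phi)^{-1}\Delta^{-1}E_i .
$$
The factor after the commutator has norm at most $(1+o(1))/(L\varepsilon)$. The left side therefore has at most $C_0R$ singular values above $9/L$, and it has none above $2$. Since $\|Z\Phi E_i\|_F^2=\#\Lambda_i$, we get
$$
\frac{\|\Phi^*Z\Phi E_i\|_F^2}{\#\Lambda_i}\ge1-\frac{81}{L^2}-\frac{4C_0R}{\#\Lambda_i}-o(1). \tag{4.1}
$$

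By Lemma 3.4,
$$\#\Lambda_i/R\to c_iL^{-1/2}\sum_{|j|\le M}\lambda_i(j)^{1/2},$$
and this limit is unbounded in $M$. Given $\theta>0$, choose $L$ and then $M$ so that the right side of (4.1) exceeds $1-\theta$ for every $i$ and all large $n$.

The $(\zeta,\eta)$ entry of $\Phi^*Z\Phi$ is $\hat z_n(\zeta-\eta)$. Averaging (4.1) over $i$ gives
$$
\sum_\xi w(\xi)|\hat z_n(\xi)|^2\ge1-\theta,\qquad w(\xi)=\frac1d\sum_{i=1}^d\frac{\#\{\eta\in\Lambda_i:\eta+\xi\in\Lambda\}}{\#\Lambda_i}. \tag{4.2}
$$
Here $0\le w\le1$ and $\sum_\xi w(\xi)=\#\Lambda$.

Suppose $|\xi_i|>M'\ge2M$. If $\eta\in\Lambda_i$ and $\zeta=\eta+\xi\in\Lambda$, then $|\zeta_i|\ge M'/2$, so $\lambda_{-i}(\zeta)>cM'^2\varepsilon$. For large $n$, Lemma 3.4 leaves at most $C(2M+1)R/M'$ such $\eta$, with $C$ independent of $M'$ and $\xi$. We fix $M'$ so large that this is at most $\#\Lambda_i/2$. Then
$$w\le\beta:=1-\frac1{2d}\qquad\text{outside }\ \Xi=\{\xi:|\xi|_\infty\le M'\}.$$

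Put $\tilde w=1$ on $\Xi$ and $\tilde w=w/\beta$ elsewhere. The family $\tilde w(\xi)^{1/2}e^{2\pi\mathrm i\xi\cdot x}$ is deterministic, its Gram matrix has norm $1$, and $\sum\tilde w=O(N\log^{d-1}N)$. By Lemma 3.1 its sample matrix has norm $1+o(1)$. Thus, for every sign pattern,
$$\sum_\xi\tilde w(\xi)|\hat z_n(\xi)|^2\le1+o(1).$$
With $y_n=\sum_{\xi\in\Xi}|\hat z_n(\xi)|^2$, inequality (4.2) now yields
$$1-\theta\le y_n+\beta(1+o(1)-y_n).$$
Hence $\|z\|_{L^2}^2\ge\lim y_n\ge1-2d\theta$. Let $\theta\to0$. ∎

### 4.2. Lower estimate

**Proposition 4.2.** *If $I_n\to S$, then $\liminf r(I_n)/R\ge W(S)$.*

*Proof.* For a compact operator $C$, put $\omega(C)=\frac12\sum_j(s_j(C)/2)^{1/2}$. With $z_E=1_E-1_{E^c}$, we have, as in (2.2),
$$\omega([z_E,K_i])=\sum_js_j(T_{i,E})^{1/2}.$$
Let $\phi_{i1},\dots,\phi_{iM}$ be the leading orthonormal eigenfunctions of $K_i$. They are bounded, and their eigenvalues $\gamma_{ij}$ are at most $1$. Let $C_{i,E}$ be the $M\times M$ matrix of $[z_E,K_i]$ in these functions, so $\|C_{i,E}\|\le2$. Set
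$$
W_M(S)=\sum_ic_i\int\omega(C_{i,S_{i,x'}})\,dx'.
$$
This functional is continuous with respect to $|S\triangle S'|$. The eigenfunctions of $K_i$ are complete, so Fatou's lemma gives $\liminf_MW_M(S)\ge W(S)$. It is therefore enough to prove the bound with $W_M(S)$ for fixed $M$.

*Test vectors.* Fix $\theta\in(0,1)$ and a grid set $S'$ of mesh $\delta$. Let $u$ consist of the functions (3.3) with $f=\phi_{ij}$ and $\varepsilon<\lambda_{-i}(\eta)\le\varepsilon/\theta^2$. Put $U=[u]$ and $\Gamma=\operatorname{diag}(\gamma_{ij}\lambda_{-i}(\eta))$. For large $n$,
$$
\|\Gamma\|\le\varepsilon/\theta^2,\qquad\sup_x\sum_\alpha|u_\alpha(x)|^2\le C_MR. \tag{4.3}
$$
The constant $C_M$ does not depend on $\delta$, because the factor $\delta^{d-1}$ in Lemma 3.4(a) cancels the normalization of the exponentials.

Expand $K=K_i\otimes\bigotimes_{l\ne i}(G_l+F_l)$ and apply it to a test function $u_\alpha$ of direction $i$. The term with no $F_l$ is $\Gamma_{\alpha\alpha}u_\alpha$. Each other term is a function from a fixed finite-dimensional space times at most $d-2$ exponentials. The eigenvalues of those exponentials have product at least $c\varepsilon$. By Lemma 3.4(a), all these terms together span a space of dimension $o(R)$.

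Lemma 3.3 thus gives $\bar AU\simeq U\Gamma$. With $Z=Z_{I_n}$,
$$
U^*[Z,\bar A]U\simeq[U^*ZU,\Gamma]. \tag{4.4}
$$

*Replacing the split by a grid set.* By (4.3),
$$\|(Z-Z_{S'})U\|_F^2\le4C_M(|S\triangle S'|+o(1))R.$$
Together with $\|U\|=1+o(1)$, this gives
$$
\big\|[U^*(Z-Z_{S'})U,\Gamma]\big\|_F^2\le16C_M\theta^{-4}(|S\triangle S'|+o(1))\,\varepsilon^2R .
$$
Assume $|S\triangle S'|<\theta^7/(16C_M)$. Then this commutator has at most $\theta R$ singular values above $\theta\varepsilon$.

*Block diagonal form.* In a tube of direction $i$, the set $S'$ has a single section $E$. Multiplication by the sign function of $S'$ replaces $\phi_{ij}$ by $z_E\phi_{ij}$ and leaves the exponentials unchanged. In each tube, extend the $\phi_{ij}$ to an orthonormal basis of $\operatorname{span}_j\{\phi_{ij},z_E\phi_{ij}\}$, and apply Lemma 3.5 to this larger line system.

It follows that, up to $o(1)$ in norm, $U^*Z_{S'}U$ is block diagonal with blocks $(\langle z_E\phi_{ij},\phi_{ij'}\rangle)_{j,j'}$. Therefore
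$$
[U^*Z_{S'}U,\Gamma]\simeq H:=\bigoplus_{i,\ \text{tube},\ \eta}\lambda_{-i}(\eta)\,C_{i,E}.
$$
Combining this with (2.2) and (4.4), we obtain
$$r(H;(2+4\theta)\varepsilon)\le2r(I_n)+\theta R+o(R).$$

*Counting.* A singular value $s\in(0,2]$ of $C_{i,E}$ contributes to the left side whenever $(2+4\theta)\varepsilon/s<\lambda_{-i}(\eta)\le\varepsilon/\theta^2$. By Lemma 3.4(a), the number of these $\eta$ is at least
$$
\delta^{d-1}c_iR\,\Big((1+2\theta)^{-1/2}(s/2)^{1/2}-\theta-o(1)\Big).
$$
Summing over singular values and tubes gives
$$
\liminf r(I_n)/R\ge(1+2\theta)^{-1/2}W_M(S')-CM\theta ,
$$
with $C$ depending only on the $c_i$. Let $|S\triangle S'|\to0$, and then $\theta\to0$. ∎

### 4.3. Main results

**Theorem 4.3 (Weyl law).** *Assume (1.1) and the setup of Section 2.1. Almost surely, the following holds. If $S_n$ and $S$ are all convex sets or all threshold sets, and $|S_n\triangle S|\to0$, then $r(I_{S_n})/R\to W(S)$.*

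*Proof.* Covering boundaries by small grid cubes shows that equidistribution is uniform over $b$-regular sets. Hence $I_{S_n}\to S$, and Proposition 4.2 gives the lower bound.

For the upper bound, approximate $S$ by grid sets $S^m$ of mesh $1/m$. For a threshold set, round the thresholds. For a convex set, take the grid cubes contained in it.

These sets are $b$-regular uniformly in $m$. In the convex case, this is because the relative boundary of $S^m$ has at most $2dm^{d-1}$ grid faces and lies within $\sqrt d/m$ of that of $S$. All sections of $S$ and $S^m$ are intervals, so the operators $T_{i,E}$ have rank at most two. Continuity of singular values then gives $W(S^m)\to W(S)$.

For fixed $\theta$ and large $m$, Lemmas 3.6 and 3.7 and (2.2) give
$$\limsup r(I_{S_n})/R\le(1-\theta/2)^{-1/2}W(S^m)+\theta/2.$$
Let $m\to\infty$ and then $\theta\to0$. ∎

**Theorem 4.4 (optimal aggregation).** *Assume (1.1) and the setup of Section 2.1, and fix $\mu\in(0,1)$. Almost surely,*
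$$
\min_{\#I=\lfloor\mu n\rfloor}r(I)=(\kappa(\mu)+o(1))\,N\log^{d-2}N,
$$
*with $\kappa(\mu)>0$ given by (2.3). Threshold sets attain this asymptotic value.*

*Proof.* Let $(F,p)$ attain (2.3), with threshold set $S$. Freeze the coordinates with $p_i\in\{0,1\}$. Since $0<\mu<1$, the volume is a nonconstant multilinear function of the remaining thresholds. Such a function is harmonic, so it takes values on both sides of $\mu$ in every neighborhood of $p$.

Move between two such points, one threshold at a time. The number of enclosed nodes changes in steps of at most one, so for large $n$ it passes through $\lfloor\mu n\rfloor$. This produces threshold sets $S_n$ with $\#I_{S_n}=\lfloor\mu n\rfloor$ and $|S_n\triangle S|\to0$. By Theorem 4.3 and Lemma 2.1(a), $r(I_{S_n})/R\to\kappa(\mu)$.

Now let $I_n$ be minimizers. We have just shown that $r(I_n)=O(R)$. By Proposition 4.1, every subsequence has a further subsequence converging to a set $S^*$, necessarily of volume $\mu$. Along it, Proposition 4.2 and Lemma 2.1 give
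$$\liminf r(I_n)/R\ge W(S^*)\ge P(S^*)\ge\kappa(\mu).\qquad∎$$

## 5. Consequences for GP-HMAT

The statements below hold almost surely under the hypotheses of Theorem 4.4.

**No permutation.** Let $I=\{1,\dots,\lfloor\mu n\rfloor\}$. Apply Lemma 3.1 to the two groups of nodes separately. The corresponding row blocks of $\Phi$ in (3.2) have Gram matrices $\mu\,\mathrm{Id}+o(1)$ and $(1-\mu)\mathrm{Id}+o(1)$. Lemma 3.4(a), followed by $\theta\to0$, gives
$$
r(I)\sim c_0(\mu(1-\mu))^{1/4}N\log^{d-1}N,\qquad c_0=\frac1{(d-1)!}\prod_{l=1}^d\frac{\sqrt{2a_l}}\pi .
$$

**The `permute` rule.** Sorting the first row of $A$ selects the nodes in a weighted $\ell_1$ ball about $X_1$. These balls, intersected with $D$, converge to a set $B$ of volume $\mu$. Theorem 4.3 and Lemma 2.1 give
$$
r(I)/R\to W(B),\qquad\kappa(\mu)<W(B)\le2\sum_ih_i(\mu).
$$
For bisections with equal length scales, the best split therefore gains a factor greater than $1$ and at most $2d$.

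For unbalanced splits, one coordinate cut need not be optimal. Take $d=2$, $a_1=a_2=1$ and $\mu=1/10$, the proportion used in [1] when $n$ is a power of ten. A corner square has constant $2\sqrt\mu\,h_1(\sqrt\mu)$, about $0.78$ times the constant $h_1(\mu)$ of a strip.

**The whole hierarchy.** Split an ordering recursively into halves. Define its HODLR rank as the largest value of $r(\cdot\,;\varepsilon)$ over the sibling blocks of $\bar A$.

**Corollary 5.1.** *The least HODLR rank over all $n!$ orderings is $(\kappa(1/2)+o(1))R$. Sorting by a coordinate with the largest $a_i$ attains this value.*

*Proof.* The first split gives the lower bound. After sorting, each sibling block is a submatrix of the block of a cut $\{x_i\le p_n\}$. Along any subsequence with $p_n\to p$, Theorem 4.3 gives that cut the constant $h_i(p)$. By concavity and symmetry, $h_i(p)\le h_i(1/2)=\kappa(1/2)$. ∎

For example, when $d=2$ and $a_1=a_2=a$, the optimal rank is asymptotic to $\pi^{-1}\sqrt{(1-e^{-a})/\varepsilon}$.

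**Scalability.** Suppose $A$ is to be approximated with spectral error at most a fixed noise variance $\sigma^2$. Then $N=\sqrt n/\sigma$. Whatever the aggregation and compression methods, a first split of proportion $\mu$ needs rank at least
$$
(\kappa(\mu)-o(1))\,2^{2-d}\sigma^{-1}\sqrt n\,\log^{d-2}n .
$$
The dense factors of that block alone hold $\Omega(n^{3/2}\log^{d-2}n)$ numbers.

## 6. Concluding remarks

For the $\ell_1$ exponential kernel on uniform random nodes, the search over all partitions reduces asymptotically to the finite-dimensional problem (2.3). Three questions remain open.

1) **Optimal Boolean function:** we identify a minimizer of (2.3) only for $\mu=1/2$.
2) **Smoother product kernels:** the exact constant uses the fact that a one-dimensional cut has rank one, which fails for smoother Matérn factors.
3) **Nonuniform nodes:** the compactness proof uses orthogonality of the Fourier basis under the sampling distribution.

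## Appendix A. Theoretical analysis

### A.1. Lemma 2.1

We drop the index $i$ when it is fixed. The function $g$ is strictly concave, and $(s,t)\mapsto(st)^{1/4}$ is concave and increasing. Hence $h$ is strictly concave.

*(a)* Put $\alpha(t)=|E\cap[0,t]|$, $\beta(t)=t-\alpha(t)$, and
$$H(t)=\int_{E\cap[0,t]}\int_{E^c\cap[0,t]}e^{-2a|u-v|}\,dv\,du.$$
For almost every $t\in E$,
$$
H'(t)=\int_{E^c\cap[0,t]}e^{-2a(t-v)}dv\ge\int_0^{\beta}e^{-2a(t-v)}dv=g'(\alpha)g(\beta).
$$
The symmetric bound holds for $t\in E^c$, so $H'\ge(g(\alpha)g(\beta))'$. Integrating gives $\|T_E\|_F^2\ge g(p)g(1-p)$, where $p=|E|$.

Since $\sum s_j^{1/2}\ge(\sum s_j^2)^{1/4}$, we obtain $W\ge P$. If $E$ is an interval at one end of $[0,1]$, then $T_E$ has rank at most one and both inequalities are equalities. This covers threshold sets.

For a general interval, $T_E$ has rank at most two and $\|T_E\|_F^2\le2g(p)g(1-p)$. So $W\le2P$ for convex sets. Jensen's inequality gives $P\le\sum_ih_i(\mu)$.

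*(b)* Let $S$ be a union of boxes of a product grid, and vary the widths of the slabs perpendicular to direction $i$. The volume and the terms $l\ne i$ of $P$ are linear in these widths, and term $i$ is concave. The admissible widths are nonnegative, sum to one and preserve the volume. The minimum of $P$ over this polytope is attained at a vertex, where at most two widths are nonzero.

Doing this in each direction gives a threshold set, so $P(S)\ge\kappa(|S|)$. The inequality extends to measurable sets by approximation: $P$ is continuous in $|S\triangle S'|$, and $\kappa$ is lower semicontinuous by compactness.

For a ball, choose a boundary point $x^*$ in the interior of $D$ with $x_l^*\ne y_l$ for all $l$. Take three short disjoint closed intervals $J_1,J_2,J_3$ near $x_1^*$, and put
$$f_t(x')=|S_{1,x'}\cap J_t|/|J_t|.$$
Each $f_t$ is nonconstant on an open set where the other two are constant. The three functions are therefore linearly independent.

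Choose $v\ne0$ with $\sum v_t=\sum v_t\int f_t=0$, and stretch $J_t$ to length $|J_t|+\tau v_t$. The volume is unchanged. Because $\sum v_tf_t\ne0$, the functional $P$ is strictly concave in $\tau$ near $0$. So $S$ is not a minimizer.

*(c)* We have $g(p)/p=\int_0^1e^{-2apt}dt$. The Cauchy–Schwarz inequality gives $g(p)g(1-p)\ge4p(1-p)g(1/2)^2$, and hence $h(p)\ge4p(1-p)h(1/2)$.

The Efron–Stein inequality bounds a variance on a product space by the sum of the expected variances in single coordinates. For $1_S$ it reads
$$\mu(1-\mu)\le\sum_i\int|S_{i,x'}|(1-|S_{i,x'}|)\,dx'.$$
Thus $P(S)\ge4\mu(1-\mu)\min_ih_i(1/2)$, with equality for a suitable half-cube. Finally, $h_i(1/2)$ is a factor independent of $i$ times $\sqrt{1-e^{-a_i}}/a_i$, which decreases in $a_i$. ∎

### A.2. Lemma 3.1

We use Oliveira's dimension-free form of Rudelson's inequality [16]. Let $Y_s$ be independent copies of a random vector with $|Y|^2\le L$ and $\|\mathbb EYY^*\|\le1$. Then, with absolute constants and for $0<t\le1$,
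$$
\Pr\Big(\Big\|\frac1n\sum_sY_sY_s^*-\mathbb EYY^*\Big\|>t\Big)\le Cn^2e^{-cnt^2/L}.
$$
The bound extends to $\ell^2$-valued vectors by truncation. After rescaling the family by a constant, (2.1) gives $L=O(n/\log^{10}n)$. For $t=(\log n)^{-17/4}$ the probabilities are summable in $n$, and the Borel–Cantelli lemma applies. ∎

### A.3. Lemma 3.2

By taking tensor products, it suffices to treat one dimension. There,
$$
e^{-a|u-v|}=e^{-au}e^{-av}+2a\int_0^{\min(u,v)}e^{-a(u-t)}e^{-a(v-t)}\,dt .
$$
Build an orthonormal basis of $L^2[0,1]$ as follows. Start with a basis of $\mathcal E=\operatorname{span}\{1,e^{at}\}$. For each dyadic interval $J$, add two functions supported in $J$ that lie in $\mathcal E$ on each half of $J$ and are orthogonal to $\mathcal E$. These satisfy $|w|\le C|J|^{-1/2}$, because $\mathcal E$ rescaled from a short interval tends to the affine functions.

For each basis function put
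$$\psi_w(u)=\sqrt{2a}\int_0^ue^{-a(u-t)}w(t)\,dt.$$
Parseval's identity gives the expansion. We attach $e^{-au}$ and the first two $\psi_w$ to the interval $[0,1]$.

Every other $\psi_w$ is supported in $J$, since $\int e^{at}w=0$. It has mean zero, since $\psi_w'+a\psi_w=\sqrt{2a}\,w$ and $\int w=0$. Also $|\psi_w|\le C|J|^{1/2}$ and $|\psi_w'|\le C|J|^{-1/2}$.

For $J'\subset J$, the inner product of the normalized functions $\psi_w/|J|$ and $\psi_{w'}/|J'|$ is therefore $O((|J'|/|J|)^{3/2})$. Schur's test with weights $|J|^{1/2}$ bounds the Gram matrix. ∎

### A.4. Lemma 3.3

Split the expansion of Lemma 3.2 at volume $1/L$, where $L=N/\log^2N$. The large boxes contribute rank $O(L\log^{d-1}L)=o(R)$ to each side.

Let $f=(L\psi_\beta)$ run over the small boxes, and let $Y$ be the matrix of $L^2$ inner products between $f$ and $u$. The remaining difference between the two sides is $L^{-2}[f]\,([f]^*[u]-Y)$. Lemma 3.1, applied to the joint family $(f,u)$, bounds its norm by $L^{-2}\,o(\log^{-4}n)=o(\varepsilon)$. ∎

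### A.5. Lemma 3.4

*(a)* This is a standard tensor product count; compare [9]. Let $M_q(N)=\#\{\lambda_Q>N^{-2}\}$ and $b_l=\delta\sqrt{2a_l}/\pi$. Since $\lambda_l(j)^{1/2}\sim b_l/(2|j|)$, the case $q=1$ is immediate.

For $q\ge2$, use $M_q(N)=\sum_jM_{q-1}(N\lambda_l(j)^{1/2})$. Terms with bounded argument contribute $O(N)$. For the others, use the induction hypothesis and
$$\sum_{1\le j\le N}j^{-1}\log^{q-2}(N/j)\sim\frac{\log^{q-1}N}{q-1}.$$

For $q=d-1$, the part of the count with some $|\eta_l|<\log N$ is $O(\log N)$ if $d=2$. By the same recursion it is $O(N\log^{d-3}N\,\log\log N)$ if $d\ge3$. Both are $o(R)$.

*(b)* Dyadic summation of (a) gives
$$\sum_{\lambda_Q\le\theta\varepsilon}\lambda_Q(\eta)=O(N^{-1}\log^{q-1}N).$$
So (T) applies to the part of $\prod_{l\in Q}G_l$ with eigenvalues at most $\theta\varepsilon$.

The kernel $k_V$ is a finite sum of copies of $\prod_{l\notin V}G_l$, multiplied on each side by bounded functions. For small $\theta$, the tails contribute norm at most $t\varepsilon$. The rest has rank $O(N\log^{d-\#V-1}N)$, or $O(1)$ if $\#V=d$. ∎

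### A.6. Lemma 3.5

The functions of one direction $i$ are orthonormal. In the variable $x_i$, they lie in a fixed finite-dimensional space.

In that same variable, the functions of the other directions lie in the range of the projector onto cell frequencies $|j|\ge\log N$. This projector tends to zero strongly, and hence in norm on any fixed finite-dimensional space. So the Gram matrix is $\mathrm{Id}+o(1)$. The system has $O(R)$ uniformly bounded members, and Lemma 3.1 applies. ∎

### A.7. Lemma 3.6

Use (3.1) with the mesh of $S$, and fix $\theta\in(0,t/3)$. On $S\times S^c$ the term $k_\emptyset$ vanishes. The terms with $\#V\ge2$ contribute norm at most $\theta\varepsilon$ plus rank $o(R)$.

The term $k_{\{i\}}$ couples only points in a common tube of direction $i$. Let $E$ be the section of $S$ in that tube. On $E\times E^c$ we have a finite singular value expansion with bounded factors,
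$$F_i=k_i=\sum_js_j(T_{i,E})f_j(u)\tilde f_j(v).$$

Now expand the $G_l$. By (T), the frequencies with $\lambda_{-i}(\eta)\le\theta'\varepsilon$ contribute norm at most $\theta\varepsilon$ when $\theta'$ is small. Among the other frequencies, those with $\min_l|\eta_l|<\log N$ contribute rank $o(R)$.

What remains is $U\Sigma\tilde U^*$, where $U$ and $\tilde U$ are sample matrices of line systems and $\Sigma=\operatorname{diag}(s_j(T_{i,E})\lambda_{-i}(\eta))$. By Lemma 3.5, the rank in question is at most $r(\Sigma;(t-3\theta)\varepsilon)+o(R)$. By Lemma 3.4(a), this equals $((t-3\theta)^{-1/2}W(S)+o(1))R$. Let $\theta\to0$. ∎

### A.8. Lemma 3.7

Let $Y=Z_S-Z_{S'}$. Divide the terms of Lemma 3.2 into four groups, choosing small constants $t_1,t_2,t_3$ in that order.

1. *Boxes of volume below $t_1/N$.* By (T), their matrix has norm at most $(Ct_1^2+o(1))\varepsilon$. For small $t_1$, its commutator with $Y$ has norm at most $\theta\varepsilon/2$.

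2. *Remaining boxes with longest side below $t_2$.* A term commutes with $Y$ unless its box meets $\partial S\cup\partial S'$. For a shape of volume $2^{-l}$ and longest side $2^{-j}$, regularity allows at most $Cb2^{l-j}$ such boxes. The total rank of the commutator is at most $Cbt_2R/t_1\le\theta R/3$.

3. *Remaining boxes of volume above $1/(t_3N)$.* Their longest side is at least $t_2$. They contribute rank at most $C\log(2/t_2)\,t_3R\le\theta R/3$.

4. *All other boxes.* They have $O(\log^{d-2}N)$ shapes, each of volume $O(1/N)$. Their kernel has diagonal $O(\varepsilon R)$, and by (T) its positive semidefinite matrix $B$ has norm $O(\varepsilon)$. Hence
$$\|YB\|_F^2\le\|B\|\operatorname{tr}(Y^2B)\le C'\rho\,\varepsilon^2R.$$
For small $\rho$, the commutator $[Y,B]$ has at most $\theta R/3$ singular values above $\theta\varepsilon/2$.

The groups and constants do not depend on $S$ or $S'$. Adding the four estimates proves the lemma. ∎
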